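\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\title{Consistent Equilibrium Selection and the Emergence of Ratings in the Population Lotto Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\section{Abstract}
The Population Lotto game of Artiglio, Youkhana and Nishimura sorts players into leagues but leaves the results inside a league undetermined. We ask which rules for selecting an equilibrium are \emph{consistent}: every sub-population of a selected equilibrium should look like a selected equilibrium to someone who sees only how performances rank. We consider populations with finitely many budgets, and rules that treat equal budgets equally and ignore the unit of measurement. We prove that every consistent rule has strong stochastic transitivity. Among rules whose strategies are supported on intervals, the consistent ones are exactly the Thurstone rating models, in which performance is a rating plus identically distributed noise, up to a change of scale and a division into tiers. The rule determines the noise up to location and scale, and Gumbel noise gives Bradley--Terry (Elo) odds. No continuity, monotonicity or transitivity of the rule is assumed. Without the interval condition there is a consistent rule that is not a Thurstone model.

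\section{Introduction}

A chess federation and a local chess club predict games in the same way. Each player has one number, and the chance of a win is a fixed function of the difference between two numbers. Two features of this practice call for an explanation. A single number is enough, although players can specialize in ways that could produce cycles. And the same method serves the federation and the club, although the club is an arbitrary slice of the federation. In this paper we show, within a model of strategic competition, that the second feature can account for the first.

The model is the Population Lotto game, which Artiglio, Youkhana and Nishimura \cite{AYN} introduced to test whether strategic budgeting explains the success of ratings. They found that equilibrium creates a strict hierarchy of leagues, but that a league usually admits many equilibria, some with cycles. They singled out the `sub-population consistent' equilibrium, which remains an equilibrium when the richest players are removed. It has no cycles, but it can violate strong stochastic transitivity, so in general no rating model describes it.

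What happens if \emph{any} set of players may be removed? Taken literally this asks too much: no equilibrium with two different budgets survives. However, the record of a competition does not show budgets or the scale on which performance is measured. We therefore ask only that the remaining players be indistinguishable, by the ranking of their performances, from the equilibrium selected for \emph{some} assignment of budgets.

We study this requirement for rules that select an equilibrium in every population with finitely many budgets, give equal budgets the same strategy, and do not depend on the unit of budget. Every consistent rule of this kind has strong stochastic transitivity (Theorem~\ref{thm:sst}). Our main result (Theorem~\ref{thm:main}) classifies the consistent rules whose strategies have interval supports. Each has a noise distribution $Z$ such that, in every population, players fall into tiers, higher tiers always win, and inside a tier player $i$ performs like $\theta_i+Z$ for a rating $\theta_i$. Conversely, every atomless $Z$ with interval support arises from exactly one such rule. Thus the single rating, the additive scale and the common noise are all conclusions.

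Section 3 reviews related work and section 4 defines consistency. Section 5 describes all equilibria of a population in ordinal terms, and section 6 constructs the rating equilibria. Section 7 derives transitivity from consistency, and section 8 proves the classification and two corollaries. Section 9 concludes, and the appendix shows that the interval condition is needed.

\section{Related Work}

The Population Lotto game builds on the two-player General Lotto game \cite{Hart}; a multiplayer version in which only the highest draw wins is studied in \cite{Liu}. Closely related models of fair gambling for rank appear in Becker, Murphy and Werning \cite{BMW} and in Feng and Hobson \cite{FH}, who prove existence and uniqueness of the equilibrium law in a contest with random initial wealth. Those results concern the aggregate distribution of performance. Our question concerns how that aggregate is shared among the players.

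Rating models go back to Thurstone \cite{Thurstone}, Zermelo \cite{Zermelo} and Bradley and Terry \cite{BT}. It is known that ratings can be fitted to prescribed mean scores by convex optimization; see Joe \cite{Joe}, and Aldous and Kolesnik \cite{AK}, who also connect mean scores with martingale couplings. Martingale couplings of the form `increasing function of a shift plus noise' are known as Bass martingales for Gaussian noise \cite{BBHK} and as $q$-Bass martingales in general \cite{Tschiderer}. The construction in section 6 adapts these ideas to the game. Our contribution is the converse in sections 7 and 8.

The characterizations of rating models that we know of start from other premises. Debreu \cite{Debreu} obtains a difference scale by assuming an ordering condition on win probabilities. B\"uhlmann and Huber \cite{BH} characterize the Bradley--Terry model by the optimality of ranking by total score. Yellott \cite{Yellott} assumes a Thurstone model and singles out Gumbel noise. Levine \cite{Levine} determines when a given family of curves can be transformed into translates of one curve, through the group that the curves generate. We use his idea of composing curves, but we must first derive the ordering of the curves and their closure under composition.

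Consistency under the departure of agents is a standard axiom in fair division, where Young \cite{Young} showed that continuous, symmetric, consistent rationing rules are parametric. Our theorem is similar in spirit. For finite strategic games, under a different notion of reduced game, consistent equilibrium selection is known to be impossible \cite{Norde}.

\section{The Population Lotto Game and Selection Rules}

A \emph{population} $(k,\beta)$ consists of a continuum of players in $n$ groups, with sizes $k_i>0$ summing to one and budgets $\beta_i>0$, not necessarily distinct. A player in group $i$ chooses a distribution on $[0,\infty)$ with mean $\beta_i$, draws a performance from it, and wants to outperform a random opponent. We consider equilibria in which the members of group $i$ share a strategy $f_i$, with distribution function $F_i$. The aggregate is $G=\sum_i k_iF_i$. We use two results of \cite[Theorem 5.2 and Section 6]{AYN}.

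\begin{itemize}
\item[(E1)] Strategies with the correct means form a Nash equilibrium if and only if $G$ has a non-increasing density $g$ on $[0,\infty)$ that is almost everywhere constant on the convex hull of the support of each $f_i$.
\item[(E2)] Every population has a Nash equilibrium.
\end{itemize}

In equilibrium, then, $g$ is a positive step function on some $[0,\bar x]$ and zero afterwards. Each group plays within one step, and the groups that share a step form a \emph{league}.

A group left on its own must play the uniform distribution on $[0,2\beta_i]$. If every group did so and two budgets differed, $g$ would jump inside the support of the richest group. This is why an equilibrium with unequal budgets cannot literally remain an equilibrium for all sub-populations. We retain only its ordinal content.

\begin{definition}[Pattern]
A \emph{profile} is a list $(f_1,\dots,f_n)$ of atomless distributions on $\R$. Its \emph{pattern} is the curve
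\[
\{(F_1(x),\dots,F_n(x)) : x\in[-\infty,\infty]\}\subset[0,1]^n .
\]
\end{definition}

The pattern is what an observer learns by ranking many independent performances from each group. Let $Q_i$ be the left-continuous quantile function of $f_i$, and put
\[
T_{ij}(u)=F_j(Q_i(u))\quad(0<u<1),\qquad H_{ij}=\int_0^1T_{ij}(u)\,du .
\]
Then $T_{ij}(u)$ is the chance that $i$ beats $j$ when performing at quantile $u$, and $H_{ij}$ is the chance that $i$ beats $j$.

An \emph{outcome matrix} is any $H\in[0,1]^{n\times n}$ with $H_{ij}+H_{ji}=1$. Its \emph{$k$-scores} are the win rates $s_i=\sum_jk_jH_{ij}$. Writing $k(A)=\sum_{i\in A}k_i$, we have for every set $A$ of groups
\begin{equation}\label{eq:cut}
\sum_{i\in A}k_is_i=\frac{k(A)^2}{2}+\sum_{i\in A,\ j\notin A}k_ik_jH_{ij}.
\end{equation}
In particular, the scores reveal whether $A$ always loses to its complement.

\begin{definition}[Selection Rule]
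A \emph{selection rule} $R$ assigns a Nash equilibrium $R(k,\beta)$ to every population, so that:
\begin{enumerate}
\item the strategy of a group depends only on its budget and on the budget distribution $\sum_ik_i\delta_{\beta_i}$;
\item multiplying all budgets by $c>0$ multiplies all performances by $c$.
\end{enumerate}
The rule is \emph{gapless} if the support of every selected strategy is an interval.
\end{definition}

A sub-population keeps some fraction of each group, so it can have any relative group sizes.

\begin{definition}[Consistency]
A selection rule is \emph{consistent} if the following holds. For every selected equilibrium $(f_1,\dots,f_n)$, every nonempty set $A$ of groups and all positive sizes $(k_i')_{i\in A}$ summing to one, there are budgets $(\beta_i')_{i\in A}$ such that $R(k',\beta')$ has the same pattern as $(f_i)_{i\in A}$.
\end{definition}

\section{Nash Equilibria and Their Patterns}

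We begin by reducing patterns to pairs.

\begin{lemma}\label{lem:pairs}
The pattern of a profile determines each $T_{ij}$. It is in turn determined by the almost everywhere values of the $T_{ij}$ with $i<j$.
\end{lemma}
\begin{proof}
The function $T_{ij}$ is non-decreasing and left-continuous. The pattern of $(f_i,f_j)$ is its graph, completed by vertical segments to a curve from $(0,0)$ to $(1,1)$. This proves the lemma for pairs. A point $u$ lies on the full pattern exactly when the intervals $\{x\in[-\infty,\infty]:F_i(x)=u_i\}$ have a common point. Finitely many intervals have a common point if and only if every two of them do.
\end{proof}

Equilibrium by itself places no restriction on patterns.

\begin{lemma}\label{lem:percentile}
Take any profile and any sizes $k$, and let $s$ be the $k$-scores. Put $K=\sum_ik_iF_i$ and let $X_i\sim f_i$. The laws of the $K(X_i)$ have the same pattern as the profile. They form a Nash equilibrium of the population $(k,s)$, with aggregate uniform on $[0,1]$.
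\end{lemma}
\begin{proof}
The map $K$ is continuous from $[-\infty,\infty]$ onto $[0,1]$, and each of its level sets is $f_i$-null. So the distribution function $\hat F_i$ of $K(X_i)$ satisfies $\hat F_i\circ K=F_i$. Hence the pattern is unchanged and $\sum_ik_i\hat F_i(t)=t$ on $[0,1]$. Since $\mathbb{E}K(X_i)=s_i$, (E1) applies.
\end{proof}

We call this equilibrium the \emph{percentile form} of the profile. Once budgets are fixed, they constrain the pattern through its scores and in no other way. The uniqueness of $G$ in the next lemma is a discrete case of the result in \cite{FH}; we include a short proof.

\begin{lemma}\label{lem:realize}
All equilibria of a population $(k,\beta)$ have the same aggregate $G$. Taking patterns is a bijection from these equilibria to the patterns with $k$-scores $s_i=G(\beta_i)$.
\end{lemma}
\begin{proof}
Since $g\le g(0+)$, every nonempty set $A$ of groups satisfies
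\[
\sum_{i\in A}k_i\beta_i\ge \frac{k(A)^2}{2g(0+)},
\]
with equality exactly when $\sum_{i\in A}k_if_i$ has density $g(0+)$ on an initial interval and vanishes elsewhere. Equality holds for the lowest league, and can hold only for subsets of it. So the lowest league is the largest minimizer of $k(A)^{-2}\sum_{i\in A}k_i\beta_i$, and the minimum determines $g(0+)$. Remove this league, move the origin to the end of its step, and repeat. This determines $G$.

In an equilibrium $G$ is affine on the convex hull of the support of $f_i$, so $s_i=\mathbb{E}G(X_i)=G(\beta_i)$. The pattern determines the equilibrium, because $(F_1(x),\dots,F_n(x))$ is its only point $u$ with $\sum_ik_iu_i=G(x)$.

Now take any pattern with these scores, and let $Y_i$ be performances in its percentile form. If $A$ is the union of the lowest few leagues, then $A$ always loses to its complement in equilibrium. By \eqref{eq:cut} it does so in the given pattern too. As the aggregate of the $Y_i$ is uniform, $Y_i\in[0,k(A)]$ for $i\in A$ and $Y_i\in[k(A),1]$ otherwise. So each $Y_i$ stays in an interval on which $G^{-1}:[0,1]\to[0,\bar x]$ is affine. The performances $G^{-1}(Y_i)$ therefore have means $G^{-1}(s_i)=\beta_i$. They have aggregate $G$ and the given pattern, and they form an equilibrium by (E1).
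\end{proof}

Selecting an equilibrium thus amounts to choosing a pattern with given scores. This suggests the following notion.

\begin{definition}[Catalogue]
A \emph{catalogue} is a family $\C$ of patterns with two properties.
\begin{itemize}
\item[(C1)] If $\C$ contains the pattern of $(f_1,\dots,f_n)$, it contains that of $(f_{i_1},\dots,f_{i_m})$ for every list of indices, with repetitions allowed.
\item[(C2)] For all sizes $k$ and every outcome matrix $H$, exactly one pattern in $\C$ has the same $k$-scores as $H$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:rule}
If $\C$ is a catalogue, every population has exactly one equilibrium with pattern in $\C$. Selecting it defines a consistent selection rule $R_\C$, whose set of patterns is $\C$.
\end{lemma}
\begin{proof}
The first claim follows from (C2) and Lemma~\ref{lem:realize}. Relabeling groups, splitting a group and changing the unit all preserve equilibrium and keep the pattern in $\C$. By uniqueness, $R_\C$ is therefore a selection rule. By Lemma~\ref{lem:percentile}, for any sizes $k'$, each pattern of $\C$ is selected when the budgets equal its $k'$-scores. With (C1) this gives consistency.
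\end{proof}

\section{Rating Equilibria}

Let $Z$ be an atomless real random variable, with distribution function $F_Z$ and quantile function $z$. Let $Z'$ be an independent copy, and put $\Psi_Z(d)=\Prob(Z'-Z\le d)$. This function is continuous on $[-\infty,\infty]$, and $\Psi_Z(-d)=1-\Psi_Z(d)$.

\begin{definition}[$Z$-Profile]
Give each group an integer \emph{tier} $m_i$ and a real \emph{rating} $\theta_i$. The corresponding \emph{$Z$-profile} consists of the laws of $m_i+\ell(\theta_i+Z)$, where $\ell$ is a fixed increasing homeomorphism from $\R$ to $(0,1)$. The set of patterns of $Z$-profiles is $\C_Z$.
\end{definition}

Define the \emph{advantage} $d_{ij}$ to be $\theta_i-\theta_j$ if $m_i=m_j$, to be $+\infty$ if $m_i>m_j$, and to be $-\infty$ if $m_i<m_j$. Then
\begin{equation}\label{eq:thurstone}
T_{ij}(u)=F_Z(z(u)+d_{ij}),\qquad H_{ij}=\Psi_Z(d_{ij}).
\end{equation}

\begin{lemma}\label{lem:Zcat}
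The family $\C_Z$ is a catalogue. Moreover, any two $Z$-profiles with $k$-scores $s$ and $s'$ satisfy
\begin{equation}\label{eq:lip}
k_ik_j\int_0^1|T_{ij}-T'_{ij}|\,du\le\sum_lk_l|s_l-s'_l|\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\begin{proof}
Property (C1) is immediate. For existence in (C2), take $0<\epsilon<1$, put $H^\epsilon_{ij}=(1-\epsilon)H_{ij}+\epsilon/2$, and consider
\[
V(\theta)=\sum_{i,j}k_ik_j\int_0^{\theta_i-\theta_j}\big(\Psi_Z(t)-H^\epsilon_{ij}\big)\,dt .
\]
Since $0<H^\epsilon_{ij}<1$, each integral is bounded below and tends to infinity with $|\theta_i-\theta_j|$. So $V$ has a minimizer $\theta^\epsilon$, and the first order conditions read
\[
\sum_jk_j\Psi_Z(\theta^\epsilon_i-\theta^\epsilon_j)=\sum_jk_jH^\epsilon_{ij}.
\]
Let $\epsilon\to0$ along a sequence on which all differences $\theta^\epsilon_i-\theta^\epsilon_j$ converge in $[-\infty,\infty]$. Having a finite limiting difference is an equivalence relation with totally ordered classes. Take the classes as tiers, and the limiting differences from one member of each class as ratings. This $Z$-profile has the scores of $H$.

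Uniqueness follows from \eqref{eq:lip} and Lemma~\ref{lem:pairs}, so it remains to prove \eqref{eq:lip}. By \eqref{eq:thurstone}, one of $T_{ij}$ and $T'_{ij}$ lies above the other, and the integral equals $|H_{ij}-H'_{ij}|$. We may suppose $H_{ij}>H'_{ij}$. Put $\eta_l=(\theta_l+Mm_l)-(\theta'_l+Mm'_l)$. For $M$ large enough and all $a,b$,
\[
H_{ab}>H'_{ab}\ \Longrightarrow\ d_{ab}>d'_{ab}\ \Longrightarrow\ \eta_a>\eta_b .
\]
Let $A=\{l:\eta_l\ge\eta_i\}$. Then $j\notin A$, and $H_{ab}\ge H'_{ab}$ whenever $a\in A$ and $b\notin A$. Subtracting the two instances of \eqref{eq:cut} gives $\sum_{l\in A}k_l(s_l-s'_l)\ge k_ik_j(H_{ij}-H'_{ij})$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every atomless $Z$, every population has exactly one equilibrium with the pattern of a $Z$-profile. Selecting it defines a consistent rule $R_Z$, which is gapless if the support of $Z$ is an interval.
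\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:rule} and~\ref{lem:Zcat}. By the proof of Lemma~\ref{lem:realize}, the selected performance of group $i$ is $G^{-1}(K(m_i+\ell(\theta_i+Z)))$. This is a continuous function of $Z$, so its support is an interval when that of $Z$ is.
\end{proof}

Gaussian noise gives Thurstone's original model. Gumbel noise, $F_Z(x)=\exp(-e^{-x})$, gives the Bradley--Terry odds
\[
H_{ij}=\frac{e^{\theta_i}}{e^{\theta_i}+e^{\theta_j}}
\]
inside each tier. By \eqref{eq:cut}, the sure results between tiers occur in every equilibrium of the population.

For example, take two equal groups with budgets $5$ and $7$. They form one league on $[0,12]$, and the richer group wins with probability $2/3$. In the equilibrium of \cite{AYN} the poorer group is uniform on $[0,10]$. Under the Gumbel rule it plays $6(U+U^2)$ with $U$ uniform on $[0,1]$, and the richer group plays the better of two such draws.

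\section{Consistency and Transitivity}

We now turn to the converse, starting from an arbitrary consistent rule.

\begin{lemma}\label{lem:converse}
The patterns selected by a consistent rule $R$ form a catalogue $\C$, and $R=R_\C$.
\end{lemma}
\begin{proof}
Consistency allows us to delete indices, and the first property of selection rules allows us to permute and repeat them. This gives (C1).

Let $s$ be the $k$-scores of an outcome matrix. Some profile has these scores by Lemma~\ref{lem:Zcat}, so the population $(k,s)$ has aggregate uniform on $[0,1]$ by Lemma~\ref{lem:percentile}. By Lemma~\ref{lem:realize}, $R(k,s)$ has scores $s$.

For uniqueness, take two patterns in $\C$ with the same $k$-scores $s$, and use induction on $n$. Suppose first that in one of them a nonempty proper set $A$ always loses to its complement. By \eqref{eq:cut} this holds in both. With normalized sizes, both restrictions to $A$ have scores $s_i/k(A)$, and both restrictions to its complement have scores $(s_i-k(A))/(1-k(A))$. These restrictions agree by induction. Each remaining $T_{ij}$ is the same constant, $0$ or $1$, in both patterns. So the patterns agree by Lemma~\ref{lem:pairs}.

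Suppose instead that there is no such $A$. By consistency the two patterns are those of $R(k,\beta)$ and $R(k,\beta')$ for some budgets. Each of these equilibria has a single league, so its aggregate is uniform on an interval starting at $0$. Hence $\beta$ and $\beta'$ are both multiples of $s$, and the patterns agree by the second property of selection rules. This proves (C2), and $R=R_\C$ by Lemma~\ref{lem:rule}.
\end{proof}

The strength of (C2) is that it holds for all group sizes at once. For three groups this has a simple geometric meaning.

\begin{lemma}\label{lem:triples}
Let $\C$ be a catalogue, and let $\Omega\subset[0,1]^3$ be the set of vectors $(H_{12},H_{23},H_{31})$ of its three-group patterns.
\begin{enumerate}
\item[(a)] The set $\Omega$ is closed.
\item[(b)] Any two coordinates of a point of $\Omega$ can be prescribed arbitrarily in $[0,1]$.
\item[(c)] In every pattern of $\C$, $H_{ij}\ge\frac12$ implies $H_{il}\ge H_{jl}$ for all $l$.
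\end{enumerate}
\end{lemma}
\begin{proof}
Two $3\times3$ outcome matrices have the same $k$-scores exactly when their vectors differ by a multiple of $(k_3,k_1,k_2)$. By (C2), every line that meets the cube and has a strictly positive direction meets $\Omega$ exactly once. In particular, no two points of $\Omega$ differ by a strictly positive vector.

(a) Let $h$ be in the closure of $\Omega$. Some point $h+c(1,1,1)$ lies in $\Omega$. If $c\neq0$, it is strictly above or strictly below all points of $\Omega$ near $h$, which is impossible. So $h\in\Omega$.

(b) Given $x,y\in[0,1]$, the line through $(x,y,\frac12)$ with direction $(\epsilon,\epsilon,1)$ meets $\Omega$ at a point whose first two coordinates are within $\epsilon$ of $x$ and $y$. Let $\epsilon\to0$ and use (a). The other cases follow by relabeling.

(c) By (C2), $\C$ has exactly one two-group pattern for each value of $H_{12}\in[0,1]$. By (C1), the one with $H_{12}=\frac12$ has $f_1=f_2$, which settles the case $H_{ij}=\frac12$. Repeating the first member of a pair shows that $(\frac12,y,1-y)\in\Omega$ for every $y\in[0,1]$. If $H_{ij}>\frac12$ and $H_{il}<y<H_{jl}$, then $(H_{ij},H_{jl},H_{li})\in\Omega$ lies strictly above this point, a contradiction.
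\end{proof}

\begin{theorem}\label{thm:sst}
Every equilibrium selected by a consistent rule has strong stochastic transitivity: if $H_{ij}\ge\frac12$ and $H_{jl}\ge\frac12$, then $H_{il}\ge\max(H_{ij},H_{jl})$. Moreover, $\beta_i>\beta_j$ implies $H_{ij}>\frac12$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:converse} and~\ref{lem:triples}(c) give $H_{il}\ge H_{jl}$ and $H_{ji}\ge H_{li}$, which is the first claim. If $H_{ji}\ge\frac12$, then (c) gives $G(\beta_j)=s_j\ge s_i=G(\beta_i)$. Since $G$ is strictly increasing on $[0,\bar x]$, it follows that $\beta_j\ge\beta_i$.
\end{proof}

In particular, consistent rules have transitivity in dominance and in establishment, as defined in \cite{AYN}. The rule constructed there fails the latter, so it is not consistent in our sense.

\section{The Emergence of Ratings}

Fix a gapless consistent rule, with catalogue $\C$. For $p\in[0,1]$, let $T_p$ be the function $T_{12}$ of the unique two-group pattern in $\C$ with $H_{12}=p$. Then $\int_0^1T_p=p$, $T_{1/2}(u)=u$ and $T_1\equiv1$. By a \emph{$(p,q,r)$-triple} we mean a selected three-group equilibrium with
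\[
H_{12}=p,\qquad H_{23}=q,\qquad H_{13}=r .
\]

Since selected strategies are atomless with interval support, each $Q_i$ is continuous and strictly increasing on $(0,1)$, and inverts $F_i$ where $0<F_i<1$. So $T_p$ is continuous and takes each value in $(0,1)$ at most once. In a $(p,q,r)$-triple, $0<T_p(u)<1$ implies $Q_2(T_p(u))=Q_1(u)$, and therefore
\begin{equation}\label{eq:compose}
T_r(u)=T_q(T_p(u))\qquad\text{whenever }0<T_p(u)<1 .
\end{equation}
Our first step is that advantages must accumulate.

\begin{lemma}\label{lem:idem}
There is no $(p,p,p)$-triple with $\frac12<p<1$.
\end{lemma}
\begin{proof}
Suppose there is one. The set $J=\{u\in(0,1):0<T_p(u)<1\}$ is open, and it is nonempty because $T_p$ is continuous with integral in $(0,1)$. For $u\in J$, \eqref{eq:compose} gives $T_p(T_p(u))=T_p(u)$. This value is taken only once, so $T_p(u)=u$. By continuity $J$ is then also closed in $(0,1)$. Hence $T_p$ is the identity and $p=\frac12$, a contradiction.
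\end{proof}

It follows that a favorite is better at every quantile.

\begin{lemma}\label{lem:dominance}
If $p>\frac12$, then $T_p(u)>u$ for all $u\in(0,1)$.
\end{lemma}
\begin{proof}
Fix $u$, and suppose $P=\{p>\frac12:T_p(u)\le u\}$ is nonempty. Every $p\in P$ satisfies $p=\int_0^1T_p\le u^2+1-u$, so $p^*=\sup P$ lies in $(\frac12,1)$.

For $p\in P$, Lemma~\ref{lem:triples}(b) and (c) provide a $(p,p,r)$-triple with $r\ge p$. The inequality $T_{ij}(u)\le u$ is equivalent to $Q_i(u)\le Q_j(u)$. Thus $Q_1(u)\le Q_2(u)\le Q_3(u)$ in this triple, so $r\in P$ and $p\le r\le p^*$. Let $p\to p^*$ within $P$. Lemma~\ref{lem:triples}(a) gives a $(p^*,p^*,p^*)$-triple, contradicting Lemma~\ref{lem:idem}.
\end{proof}

For $p\ge\frac12$, extend $T_p$ to a map from $(0,1]$ to itself by $T_p(1)=1$.

\begin{lemma}\label{lem:semigroup}
The function $(p,u)\mapsto T_p(u)$ is continuous on $[\frac12,1]\times(0,1]$ and non-decreasing in each variable. Every $(p,q,r)$-triple with $p,q\ge\frac12$ satisfies $T_r=T_q\circ T_p$.
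\end{lemma}
\begin{proof}
In such a triple $r\ge\frac12$, and $Q_1\ge Q_2\ge Q_3$ by Lemma~\ref{lem:dominance}. So $T_p(u)>0$, and $T_p(u)=1$ implies $T_r(u)=1$. Together with \eqref{eq:compose}, this proves the last claim.

Given $\frac12\le q<r\le1$, Lemma~\ref{lem:triples}(b) provides a $(p,q,r)$-triple, and (c) forces $p>\frac12$. Hence $T_r=T_q\circ T_p\ge T_q$, and $\int_0^1|T_r-T_q|=r-q$. Monotone functions that converge in $L^1$ to a continuous function converge uniformly on compact subsets of $(0,1)$. This gives joint continuity for $u<1$. At $u=1$ it follows from $u\le T_p(u)\le1$.
\end{proof}

To extract an additive scale we use a classical representation theorem.

\medskip
\noindent\textbf{Ling's theorem} \cite{Ling}. \emph{Let $\oplus$ be a continuous associative operation on a compact interval $[a,b]$, non-decreasing in each argument, with identity $a$, and with $p\oplus p>p$ for $a<p<b$. Then there is a continuous strictly increasing $\gamma:[a,b]\to[0,\infty]$ with $\gamma(a)=0$ such that}
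\[
p\oplus q=\gamma^{-1}\big(\min\{\gamma(p)+\gamma(q),\gamma(b)\}\big).
\]

\begin{theorem}\label{thm:main}
A selection rule is consistent and gapless if and only if it equals $R_Z$ for an atomless random variable $Z$ whose support is an interval. Two such variables give the same rule if and only if their laws differ by an increasing affine map.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exist} gives one direction. For the other, keep the rule fixed as above.

\emph{The rating scale.} For $p,q\in[\frac12,1]$ define $p\oplus q=\int_0^1T_q(T_p(u))\,du$. By Lemmas~\ref{lem:triples}(b) and~\ref{lem:semigroup}, there is a $(p,q,p\oplus q)$-triple and $T_{p\oplus q}=T_q\circ T_p$. So $\oplus$ is associative, continuous and non-decreasing, with identity $\frac12$. Lemma~\ref{lem:idem} gives $p\oplus p>p$ for $\frac12<p<1$. Take $\gamma$ from Ling's theorem, and for $d\in[0,\infty]$ put
\[
\Psi(d)=\gamma^{-1}(\min\{d,\gamma(1)\}),\qquad S_d=T_{\Psi(d)} .
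\]
Then $S_{d+e}=S_e\circ S_d$, the map $S_0$ is the identity, $S_\infty\equiv1$, and $S_d(u)$ is continuous in $d\in[0,\infty]$. By Lemma~\ref{lem:dominance}, $S_d(u)$ is strictly increasing in $d$ for as long as it is less than $1$.

\emph{The noise.} For $0<u\le v<1$ there is therefore a unique finite $d(u,v)\ge0$ with $S_{d(u,v)}(u)=v$. The composition law gives $d(u,w)=d(u,v)+d(v,w)$ for $u\le v\le w$. Hence $d(u,v)=z(v)-z(u)$ for a strictly increasing function $z:(0,1)\to\R$. If $0\le e\le d(u,v)$, then $z(S_e(u))=z(u)+e$. So the range of $z$ is an interval, and $z$ is continuous. Let $Z$ have quantile function $z$. It is atomless, its support is an interval, and
\begin{equation}\label{eq:flow}
S_d(u)=F_Z(z(u)+d)\qquad(0<u<1,\ 0\le d\le\infty).
\end{equation}
Indeed, when $S_d(u)<1$ this is the definition of $z$. When $S_d(u)=1$, we have $z(u)+d>z(v)$ for all $v<1$, so the right side is also $1$.

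\emph{The ratings.} Take any selected equilibrium, and number its groups by non-increasing budget. Equal budgets share a strategy, so Theorem~\ref{thm:sst} gives $H_{ij}\ge\frac12$ for all $i<j$. Put $d_i=\gamma(H_{i,i+1})\in[0,\infty]$. By (C1), Lemma~\ref{lem:semigroup} and induction on $j-i$,
\[
T_{ij}=S_{d_i+\dots+d_{j-1}}\qquad(i<j).
\]
By \eqref{eq:flow} and \eqref{eq:thurstone}, these are the functions $T_{ij}$ of a $Z$-profile in which group $i$ has advantage $d_i$ over group $i+1$. So the pattern lies in $\C_Z$ by Lemma~\ref{lem:pairs}. By the uniqueness in Theorem~\ref{thm:exist}, the rule is $R_Z$.

\emph{Uniqueness of the noise.} An increasing affine change of $Z$ does not change $\C_Z$. Conversely, suppose $\C_Z=\C_{\tilde Z}$, with continuous strictly increasing quantile functions $z$ and $\tilde z$. The pair with advantage $d>0$ under $Z$ has the same pattern as a pair with some advantage $\tilde d$ under $\tilde Z$. By \eqref{eq:thurstone}, $z(v)-z(u)=d$ implies $\tilde z(v)-\tilde z(u)=\tilde d$. Thus the continuous increasing map $\tilde z\circ z^{-1}$ sends equal increments to equal increments. It preserves midpoints, so it is affine.
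\end{proof}

The classification has consequences beyond transitivity. For instance, a short chain of close match-ups cannot add up to a lopsided one.

\begin{corollary}
Suppose groups $0,1,\dots,m$ of an equilibrium selected by a gapless consistent rule satisfy $H_{i,i-1}\le\frac12+\epsilon$ for $1\le i\le m$, where $0<\epsilon<\frac12$. Then
\[
H_{m,0}\le\tfrac12+(2m-1)\epsilon .
\]
No constant smaller than $2m-1$ works for all such rules and all $\epsilon$.
\end{corollary}
\begin{proof}
Alon and Yuster \cite{AY} proved that $\Prob(|Z-Z'|\le ma)\le(2m-1)\Prob(|Z-Z'|\le a)$ for independent identically distributed real $Z,Z'$, integers $m\ge1$ and $a>0$. Let $a=\max_id_{i,i-1}$, which is less than $+\infty$. Then $d_{m,0}\le ma$. If $a\le0$ there is nothing to prove. Otherwise apply their inequality, using $\Psi_Z(d)-\frac12=\frac12\Prob(|Z-Z'|\le d)$ for $d\ge0$.

For sharpness, let $Z$ be uniform on $\{1,\dots,N\}$ plus a small independent Gaussian, and let consecutive advantages be $1-\frac1{2m}$. As the Gaussian shrinks, the ratio of $H_{m,0}-\frac12$ to $H_{1,0}-\frac12$ tends to $2m-1-m(m-1)/N$ for $N\ge m$. Let $N\to\infty$.
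\end{proof}

Two further requirements, on two-group populations only, isolate the Elo model. They say that a player who keeps the best of two or three attempts looks like an ordinary richer player. The argument is that of Yellott \cite{Yellott}, which Theorem~\ref{thm:main} makes applicable.

\begin{corollary}
Let $F$ be a continuous distribution function. The Gumbel rule is the only gapless consistent rule whose catalogue contains the patterns of $(F^2,F)$ and $(F^3,F)$.
\end{corollary}
\begin{proof}
The pattern of $(F^m,F)$ has $T_{12}(u)=u^{1/m}$, which for Gumbel noise corresponds to the advantage $\log m$. Conversely, suppose it lies in $\C_Z$ for $m=2,3$. By \eqref{eq:thurstone}, $z(u^{1/m})-z(u)$ is a constant $a_m$. The continuous function $w(t)=z(\exp(-e^{-t}))$ then satisfies $w(t+\log m)=w(t)+a_m$. Letting $t\to\infty$ shows that $a_2/\log2=a_3/\log3$; call this number $c$. Now $w(t)-ct$ has the incommensurable periods $\log2$ and $\log3$, so it is constant. Hence $Z$ is an increasing affine image of a Gumbel variable.
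\end{proof}

Finally, the restriction to gapless rules is needed. The proof of the following is in the appendix.

\begin{proposition}\label{prop:gaps}
There is a consistent selection rule that differs from $R_Z$ for every atomless $Z$.
\end{proposition}

\section{Conclusion and Future Work}

In the Population Lotto game with finitely many budgets, equilibrium fixes each group's win rate and allows every pattern with those win rates. If a single selection rule is to describe a population and all of its parts, the outcomes must have strong stochastic transitivity. If its strategies also have no gaps, the rule must be a Thurstone rating model. This links the game to the rating systems that motivated it.

Several questions remain. We have not classified the consistent rules with gaps, and we have not treated continuous budget distributions. One could also weaken consistency by asking only that the outcome matrix of a sub-population be reproduced; our proof of Theorem~\ref{thm:main} uses the whole pattern. Lastly, consistency is a requirement on a theory of play, and it would be interesting to find a learning process that leads players to a consistent rule.

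\section*{Appendix}
\subsection*{Proof of Proposition~\ref{prop:gaps}}

Give the set of $n$-group patterns the distance $\max_{i,j}\int_0^1|T_{ij}-T'_{ij}|\,du$, which is a metric by Lemma~\ref{lem:pairs}. This space is compact. Indeed, the distribution functions in a percentile form with equal sizes are $n$-Lipschitz on $[0,1]$, so any sequence has a uniformly convergent subsequence. Along it the quantile functions, and hence the $T_{ij}$, converge almost everywhere. Scores and the operations in (C1) are continuous in this metric.

For integers $M\ge2$, let $Z_M$ be uniform on $[0,1]\cup[M,M+1]$. Fix a free ultrafilter on these integers. For each $n$, let the $n$-group patterns of $\C$ be the limits along the ultrafilter of sequences of $n$-group patterns $C_M\in\C_{Z_M}$.

Property (C1) passes to the limit. For existence in (C2), choose every $C_M$ with the prescribed scores. For uniqueness, note that \eqref{eq:lip} does not depend on the noise, so it holds for any two $n$-group patterns in $\C$. Thus $\C$ is a catalogue, and $R_\C$ is consistent by Lemma~\ref{lem:rule}.

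We have $\Psi_{Z_M}(d)=\frac34$ for $1\le d\le M-1$. Using one tier and the ratings $\theta_i=i$, we see that for every $n$ the catalogue $\C$ contains an $n$-group pattern with $H_{ij}=\frac34$ for all $i>j$. For a fixed atomless $Z$, however, $\{d:\Psi_Z(d)=\frac34\}$ is an interval $[a,b]$ with $0<a\le b<\infty$. Such a pattern can lie in $\C_Z$ only if $(n-1)a\le b$, which fails for large $n$. So $\C\neq\C_Z$, and $R_\C\ne R_Z$ by Lemma~\ref{lem:rule}. \qed

\end{document}
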